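# Near-optimal wage suppression on gig platforms with wage schedules fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gig platform that needs $M$ tasks done can lower its wage bill by waiting for workers who accept little. Stoica, Mendler-Dünner and Hardt quantified this effect for one pricing rule and for valuations that are independent across tasks. We study the best possible rule, for i.i.d. workers whose valuations in $[0,1]^M$ may be arbitrarily correlated across tasks.

Suppose that some online strategy, which sees each worker's valuations and pays exactly those, has expected wait at most $T$ and expected cost at most $W>0$. We show that task-specific wage schedules fixed in advance then achieve expected cost at most $(1+\epsilon)W$ with expected wait $O(T/\epsilon^4)$. Each worker sees a random subset of the open tasks at slightly perturbed wages and picks her favorite. The schedules can be computed from polynomially many sampled valuation vectors.

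The proof also shows that one linear program determines the optimal wage bill, up to constant factors in cost and wait and an additive constant. This gives a necessary and sufficient condition for wage suppression. Finally, we let each task belong to a separate firm that commits to its wages and tolerates expected wait $CT$, with $C>2$. Every equilibrium then pays at most $\frac{C}{C-2}W$ in expectation.

## 1 Introduction

Digital labor platforms offer small tasks to a long stream of workers. A rejected offer costs the platform only a little time, so it can hold out for workers who ask for very little. Stoica, Mendler-Dünner and Hardt (2026) call this *stochastic wage suppression*. They show that a quantile pricing rule covers $M$ task categories with $O(M)$ arrivals, at a total wage that can be sublinear, logarithmic or constant in $M$.

Their analysis treats one rule and leaves the platform's optimal cost open. It also assumes that a worker's valuation for one task says nothing about her valuation for another. Skills and locations make valuations correlated, and then tasks compete for the same cheap workers. The platform faces a control problem on the $2^M$ possible sets of open tasks.

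The solution matters for anyone who wants to raise wages, since an intervention has to hold up against the platform's best response. Much of the concern about algorithmic pay is directed at personalized and constantly adapting offers (Dubal, 2023). We ask how low the wage bill can go in an arbitrary market, and which of these capabilities the platform needs to get there.

### 1.1 Our contributions

Our benchmark $\mathrm{OPT}(T)$ is the least expected cost of an online platform with expected wait at most $T$. This platform sees each arriving worker's valuations, chooses her task, and leaves her no surplus. All results hold for i.i.d. workers from any distribution on $[0,1]^M$, with absolute constants.

- **Schedules are nearly optimal (Theorem 4.2).** For any positive $W\ge\mathrm{OPT}(T)$, a periodic wage schedule for each task, with random display and small random perturbations, has expected cost at most $(1+\epsilon)W$ and expected wait $O(T/\epsilon^4)$. The offer on a task depends neither on the worker nor on which other tasks are open. A polynomial-time algorithm finds such schedules from samples (Theorem 4.4).
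- **A criterion for wage suppression (Theorem 4.3).** The value $\Lambda(n)$ of an explicit linear program satisfies $\Lambda(16T)\le 3\,\mathrm{OPT}(T)+1$ and $\mathrm{OPT}(4800n+M)\le4\Lambda(n)$. Hence cost $o(M)$ with wait $O(M)$ is possible exactly when $\Lambda(CM)=o(M)$ for some constant $C$.
- **Competition (Theorem 5.1).** Let $M$ single-task firms commit to their wages, each with its own expected wait at most $CT$, where $C>2$. In every equilibrium their expected total wage is at most $\frac{C}{C-2}\mathrm{OPT}(T)$.

The main difficulty is that the optimal wage bill can be a vanishing fraction of $M$, so even rare failures to fill a task can dominate it. Contention among tasks must therefore be controlled far into the tail. Lemma 3.4 does this. Under a bound on expected contention, the probability that a task stays open decays exponentially in its expected number of opportunities, even if an adversary who knows the future resolves all conflicts.

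### 1.2 Related work

We build on the model of Stoica et al. (2026), who name both cost optimization and competition among firms as future work.

For one task, our problem is a cost-minimizing stopping problem. Livanos and Mehta (2022) compare it with the offline minimum. Azar and Biran (2026) determine how many extra arrivals close that gap. For maximization, Brustle et al. (2024) obtain a $1-\epsilon$ fraction of the offline welfare in XOS auctions with $O(\log(1/\epsilon))$ times as many buyers. Papadimitriou et al. (2021) and Braverman et al. (2024) approximate the optimal *online* matching within constant factors. Applied to the savings $1-v_i$, such guarantees leave an error linear in $M$, so they cannot detect wage suppression.

The closest guarantee for full coverage that we know concerns zero-cost coverage with valuations in $\{0,1\}$. By a correspondence of Dütting, Feldman and Molina (2026), this case is a scheduling problem with exponential job sizes. Crutchfield et al. (2008) approximate its expected completion time within $O(\log\log M)$ by repeatedly re-optimizing over the unfinished jobs. Adler et al. (2003) and Dimitrov and Plaxton (2005) bound cover times on regular graphs. We obtain a constant factor with arbitrary costs, with workers who choose for themselves, and without re-optimization.

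Several of our tools have known sources. Our program is a variant of the dual of the time-indexed relaxations of Torrico and Toriello (2022) and Papadimitriou et al. (2021), and it decouples tasks in the manner of Whittle (1988). Posting a continuation value as a wage is standard for a single task; see Ma, Ma and Romero (2026). We find prices by an ascending process like that of Demange, Gale and Sotomayor (1986). Random thinning comes from contention resolution (Chekuri, Vondrák and Zenklusen, 2014). The proof of Lemma 3.4 is a witness argument in the tradition of Vöcking (2003) and Moser and Tardos (2010).

## 2 Market model

There are $M$ tasks, all initially open. Workers have valuation vectors $v\in[0,1]^M$, drawn independently from a distribution $\mathcal D$. Each worker completes at most one task.

> **Algorithm 1: Platform-worker interaction.** In each round, while some task is open:
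> 1. The platform posts wages $p_i$ on some of the open tasks.
> 2. A worker $v\sim\mathcal D$ arrives. She takes the posted task with the largest surplus $p_i-v_i$ if that surplus is nonnegative. Ties go to the smallest index.
> 3. If she takes task $i$, she is paid $p_i$ and the task closes.

Compared with Stoica et al., $\mathcal D$ need not be a product distribution, and the platform may post different wages on different tasks or withhold a task.

**Wait time constraint.** Let $\mathrm{WAIT}$ be the number of rounds until every task is closed. We consider constraints $\mathbb E[\mathrm{WAIT}]\le T$ for integers $T\ge M$.

**Payment and benchmark.** Let $\mathrm{COST}$ be the total payment. A *discriminating strategy* knows $\mathcal D$ and sees $v$ on arrival. It either dismisses the worker or assigns her an open task $i$ and pays $v_i$. It may randomize and use the whole history. We define $\mathrm{OPT}(T)$ as the infimum of $\mathbb E[\mathrm{COST}]$ over discriminating strategies with $\mathbb E[\mathrm{WAIT}]\le T$. Under the same constraint, no online mechanism that pays workers at least their valuations can do better.

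### 2.1 Workers' task valuations

Marginal distributions do not determine the wage regime. In both markets below, every $v_i$ is uniform on $[0,1]$.

**Independent valuations.** With $k$ tasks open, post $1/\sqrt{kM}$ on all of them. A worker accepts with probability at least $\frac12\sqrt{k/M}$. Summing over $k$ gives $\mathrm{OPT}(4M)\le2$, whereas the quantile rule pays $\Theta(\log M)$.

**Identical valuations.** Let $v_1=\dots=v_M$. A strategy with expected wait at most $CM$ sees, in expectation, at most $M/2$ workers with valuation below $1/(2C)$. Hence $\mathrm{OPT}(CM)\ge M/(4C)$.

## 3 Scheduled wage suppression strategy

We price each task as if it were alone, but charge it a *rent* $u_t(v)$ for using a worker of type $v$ at stage $t$. Rents serve only to compute the wages and are never paid.

**Definition 3.1 (Wage program).** For an integer $n\ge1$ and a penalty $H>0$, let $\Lambda(n,H)$ be the supremum of
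$$\sum_{i=1}^M b_i(1)-\sum_{t=1}^n\mathbb E\,u_t(v)$$
over real numbers $b_i(t)$ and bounded measurable functions $u_t\ge0$, subject to
$$b_i(t+1)-b_i(t)\ \ge\ \mathbb E\big(b_i(t)-v_i-u_t(v)\big)^+,\qquad b_i(n+1)\le H \tag{1}$$
for all $i\in[M]$ and $t\in[n]$. We write $\Lambda(n)=\Lambda(n,1)$.

With auxiliary variables for the positive parts this is a linear program. It is finite when $\mathcal D$ has finite support.

Fix an integer $K\ge2$ and a noise level $\sigma>0$. Let $\xi$ be uniform on $[0,\sigma]$ and independent of $v$. Given rents $u$, define wages backwards by $b_i(n+1)=H$ and
$$b_i(t)+\mathbb E\big(b_i(t)-\xi-v_i-u_t(v)\big)^+=b_i(t+1). \tag{2}$$
The left side is continuous and strictly increasing in $b_i(t)$, is at least $b_i(t)$, and vanishes at $0$. So the solution is unique, and $0\le b_i(1)\le\dots\le b_i(n+1)=H$. Put
$$y_{i,t}(v)=\mathbb P_\xi\big(b_i(t)-\xi-v_i>u_t(v)\big),\qquad \rho_{i,t}=\mathbb E\,y_{i,t}(v),\qquad x_i(t)=\prod_{t'=1}^{t}(1+\rho_{i,t'}).$$

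**Lemma 3.2 (Clearing rents).** *There are rents such that, for all $t$ and $v$,*
$$L_t(v):=\sum_i\frac{y_{i,t}(v)}{x_i(t)}\le K+1,\qquad\text{and}\qquad \sum_i b_i(1)\le\frac K{K-1}\big(\Lambda(n,H)+M\sigma\big).$$

*Proof sketch.* Start from zero rents and raise them wherever the load $L_t$ is too high. Each unit of rent added there raises $\sum_i b_i(1)$ by at least $K$, so total rent stays small. Appendix A.1 gives the full proof.

**Definition 3.3 (Schedule).** Take the rents of Lemma 3.2 and their wages (2). A *period* consists of $n$ blocks of $R=1200K^2$ rounds each. In every round of block $t$, each open task $i$ is posted with probability $\theta=1/(400K)$, at wage $b_i(t)-\xi$. Display coins and noises are independent across tasks and rounds. The *schedule* repeats this period until all tasks are closed.

### 3.1 Wait time guarantee

We first state the contention bound abstractly. Let $P_1,\dots,P_N$ be independent random subsets of $[M]$. The set $P_s$ is generated by drawing a type $w_s$ and then including each $j$ independently with probability $\pi_{j,s}(w_s)$. We say that the tasks in $P_s$ *claim* round $s$. Let
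$$r_{j,s}=\mathbb P(j\in P_s),\qquad a_j(s)=\sum_{s'\le s}r_{j,s'}.$$
A sequence $S_0\supseteq S_1\supseteq\dots\supseteq S_N$ of subsets of $[M]$ is *consistent* if, whenever $P_s$ meets $S_{s-1}$, it also meets $S_{s-1}\setminus S_s$. In words, if an open task claims a round, then some open claimant closes in that round.

**Lemma 3.4 (Contention).** *Suppose that, for every round $s$ and type $w$,*
$$\sum_j \pi_{j,s}(w)\,e^{-a_j(s-1)/4}\le\frac1{130}. \tag{3}$$
*Then for every $i$, the probability that there exists a consistent sequence with $i\in S_N$ is at most $e^{-a_i(N)/3}$.*

*Proof sketch.* If $i$ stays open, each round it claimed went to a different rival. Each such rival was still open, so its own earlier claims went to further rivals. We explore this explanation step by step, charging a factor $1/2$ for each claimed round and crediting a factor $2$ for each rival. Condition (3) pays for the union bound over the choice of rivals. Appendix A.2 gives the full proof.

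**Theorem 3.5 (Wait time).** *Whichever tasks are open when a period starts, task $i$ is open after block $t$ with probability at most $x_i(t)^{-K}$.*

*Proof.* Draw coins and noises for closed tasks as well. Say that $j$ claims a round of block $t$ if its coin says "post" and $b_j(t)-\xi-v_j>u_t(v)$. Given $v$, claims are independent and have probabilities $\theta y_{j,t}(v)$.

If an open task claims the round, the worker's best surplus exceeds $u_t(v)\ge0$. She therefore takes a task, and that task also claims the round. So the sets of open tasks form a consistent sequence.

Since $\theta R=3K$, we have $a_j(Rt)=3K\sum_{t'\le t}\rho_{j,t'}\ge3K\ln x_j(t)$. For a round $s$ in block $t$, this gives
$$e^{-a_j(s-1)/4}\le \frac1{x_j(t-1)}\le\frac2{x_j(t)}.$$
By Lemma 3.2, the left side of (3) is at most $2\theta(K+1)\le3/400<1/130$. Now apply Lemma 3.4 to the first $Rt$ rounds. ∎

### 3.2 Total payments

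Let $Z$ be the wages paid during one period plus $H$ times the number of tasks open at its end.

**Lemma 3.6 (Cost of a period).** *Whichever tasks are open when the period starts,*
$$\mathbb E Z\ \le\ \frac K{K-1}\sum_i b_i(1)\ \le\ \Big(\frac K{K-1}\Big)^2\big(\Lambda(n,H)+M\sigma\big).$$

*Proof.* Task $i$ contributes at most $b_i(t)$ to $Z$ if it closes in block $t$. It contributes $b_i(n+1)$ if it stays open.

By (2), $b_i(t+1)-b_i(t)\le\rho_{i,t}b_i(t)$. Hence $b_i(t)\le b_i(1)x_i(t-1)$, and so
$$b_i(t+1)-b_i(t)\le b_i(1)\big(x_i(t)-x_i(t-1)\big).$$
By Theorem 3.5, the expected contribution of task $i$ is at most
$$b_i(1)+\sum_{t=1}^n\frac{b_i(t+1)-b_i(t)}{x_i(t)^K}\le b_i(1)\Big(1+\int_1^\infty x^{-K}dx\Big)=\frac{K}{K-1}\,b_i(1).$$
Sum over $i$ and use Lemma 3.2. ∎

## 4 Personalized and adaptive pricing gain little over a schedule

The wage program also constrains every discriminating strategy. Such a strategy may occasionally leave many tasks open for a long time. We therefore use an exponential form of weak duality, which depends only on the probability of being unfinished.

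**Lemma 4.1 (Lower bound).** *For all $n$, $H$ and $T\ge M$,*
$$1-e^{-\Lambda(n,H)/H}\le\frac{\mathrm{OPT}(T)}H+\frac{4T}n.$$

*Proof.* Fix a feasible solution of (1) and a discriminating strategy. Spread its arrivals over stages: in each stage, the next worker arrives with probability $1/4$, independently of everything else. Let $\Phi_t$ be the payments before stage $t$ plus the sum of $b_i(t)$ over the tasks then open.

Condition on the history before stage $t$, and let $d=\sum_{j\text{ open}}(b_j(t+1)-b_j(t))$. Then $\Phi_{t+1}=\Phi_t+d-g$, where $g=b_i(t+1)-v_i$ if task $i$ is assigned, and $g=0$ if no task is. Each $b_j$ is nondecreasing by (1). So $g\le H$, and when a worker arrives,
$$g^+\le d+u_t(v)+\sum_{j\text{ open}}\big(b_j(t)-v_j-u_t(v)\big)^+.$$
By (1) again, $\mathbb E g^+\le(2d+\mathbb E u_t)/4$. Since $e^{g/H}\le1+2g^+/H$, we get $\mathbb E e^{g/H}\le e^{(d+\mathbb E u_t)/H}$. Therefore
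$$\mathbb E\,e^{-\Phi_{t+1}/H}\le e^{\mathbb E u_t/H}\;\mathbb E\,e^{-\Phi_t/H}.$$

Let $Y$ be the payments in the first $n$ stages plus $H$ times the number of tasks then open. Note that $Y\ge\Phi_{n+1}$. Iterating and optimizing over feasible solutions gives
$$1-e^{-\Lambda(n,H)/H}\le\mathbb E\big[1-e^{-Y/H}\big]. \tag{4}$$

The right side is at most $\mathbb E[\mathrm{COST}]/H$ plus the probability of being unfinished after $n$ stages. If $\mathbb E[\mathrm{WAIT}]\le T$, the finishing stage has mean at most $4T$, so that probability is at most $4T/n$. ∎

We can now prove the main result.

**Theorem 4.2 (Schedules are nearly optimal).** *Let $\mathcal D$ be any distribution on $[0,1]^M$, let $T\ge M$ and $\epsilon\in(0,1]$, and let $W\ge\mathrm{OPT}(T)$ be positive. There is a schedule with period length $N=O(T/\epsilon^4)$ such that*
$$\mathbb E[\mathrm{COST}]\le(1+\epsilon)W,\qquad \mathbb E[\mathrm{WAIT}]\le2N,\qquad \mathbb P(\mathrm{WAIT}>kN)\le(\epsilon/6)^k\quad(k=1,2,\dots).$$

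*Proof.* Take $K=6+\lceil6/\epsilon\rceil$, $H=KW$, $n=4K^2T$ and $\sigma=H/(K^2M)$. Then $N=4800K^4T$.

Apply Lemma 4.1 and the bound $-\ln(1-p)\le p/(1-p)$, with $p=1/K+1/K^2$:
$$\frac{\Lambda(n,H)}H\le\frac{K+1}{K^2-K-1}\le\frac1{K-2}.$$
Hence $\Lambda(n,H)+M\sigma\le H/(K-3)$. Since $(K/(K-1))^2\le K/(K-2)$, Lemma 3.6 gives
$$\mathbb E Z\le\frac{KH}{(K-2)(K-3)}\le\frac H{K-5}.$$

So, given the past, each period pays at most $H/(K-5)$ in expectation. It leaves some task open with probability at most $1/(K-5)\le\epsilon/6$. The expected number of periods is therefore at most $(K-5)/(K-6)\le2$, and the expected cost is at most $H/(K-6)\le(1+\epsilon)W$. ∎

Some additional wait is necessary. Let $M=T=1$, and let $v$ equal $1$ with probability $p>0$ and $0$ otherwise. Then $\mathrm{OPT}(1)=p$, while a posted wage with wait $1$ must be at least $1$.

### 4.1 Wage regimes in arbitrary markets

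**Theorem 4.3 (Optimal wage bill).** *For every $\mathcal D$ on $[0,1]^M$:*

1. *$\Lambda(16T)\le3\,\mathrm{OPT}(T)+1$ for every $T\ge M$.*
2. *For every $n$ and $\gamma>0$, one period of a schedule, followed by wage $1$ on all open tasks, always finishes within $4800n+M$ rounds and has expected cost at most $4\Lambda(n)+\gamma$. In particular, $\mathrm{OPT}(4800n+M)\le4\Lambda(n)$.*

*Proof.* For the first part, take $H=\max\{1,4\,\mathrm{OPT}(T)\}$ and $n=16T$ in Lemma 4.1. The right side is at most $1/2$, so $\Lambda(n)\le\Lambda(n,H)\le H\ln2$.

For the second part, use Lemma 3.6 with $K=2$, $H=1$ and $\sigma=\gamma/(4M)$. Every worker accepts wage $1$, so the total cost is exactly $Z$. ∎

Consequently, for any sequence of markets and any function $g(M)\ge1$, the following are equivalent:

- Some discriminating strategy has expected wait $O(M)$ and expected cost $O(g(M))$.
- $\Lambda(CM)=O(g(M))$ for some constant $C$.
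- Randomized offers fixed in advance finish within $O(M)$ rounds with certainty, at expected cost $O(g(M))$.

The same holds with $o(M)$ in place of $O(g(M))$. In this model, forbidding offers that depend on the worker or on past uptake leaves the wage regime unchanged.

**Remark (Collective action).** A coalition that commits to new reservation wages changes $\mathcal D$. Theorem 4.3 then gives its effect against a best-responding platform, and any feasible solution of (1) is a certificate for the workers.

For example, suppose that only a fraction $\mu$ of workers undercut a floor $p\le1$ on some task of a set $A$. Take $b_i(t)=p\cdot\mathbf 1\{i\in A\}$, and let $u_t$ equal $p$ on those workers and $0$ elsewhere. This gives $\Lambda(n)\ge p(|A|-n\mu)$. The case $\mu=0$ is the vertical intervention of Stoica et al.

**Remark (A single price).** Suppose that $\mathcal D$ is invariant under a transitive group of permutations of the tasks. The construction in Appendix A.1 preserves this symmetry, so $b_i(t)$ does not depend on $i$. Apart from the noise, the schedule then uses one price for all tasks.

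### 4.2 Computing the schedule

**Theorem 4.4 (Samples suffice).** *An algorithm that is given $T$, parameters $\epsilon,\delta,w_0\in(0,1)$ and $\mathrm{poly}(M,T,1/\epsilon,\log(1/\delta))$ samples from $\mathcal D$ can find, with probability at least $1-\delta$, a schedule with the guarantees of Theorem 4.2 for $W=\max\{\mathrm{OPT}(T),w_0\}$. It uses a number of arithmetic operations and square roots that is polynomial in the same quantities and in $\log(1/w_0)$.*

*Proof sketch.* Build the schedule for the empirical distribution. Its performance depends only on the workers' choice probabilities, and these converge uniformly over all menus of wages. Appendix A.3 gives the full proof.

## 5 Competition among patient single-task firms

Now let task $i$ belong to firm $i$. Each firm commits to a possibly random sequence of wages, independent of the arrivals, and posts them until its task closes. A negative wage means no offer. Workers choose as in Algorithm 1.

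A firm's strategy is *feasible* if, given the others, its own task closes in expected time at most $CT$. An *$\eta$-equilibrium* is a profile of feasible strategies with finite expected wages in which no firm can save more than $\eta$ by a feasible deviation.

**Theorem 5.1.** *For every $\mathcal D$ on $[0,1]^M$, $T\ge M$ and $C>2$, the expected total wage $W_{\rm eq}$ in any $\eta$-equilibrium satisfies*
$$W_{\rm eq}\le\frac{C\cdot\mathrm{OPT}(T)+(C-1)M\eta}{C-2}.$$

*Proof.* We combine a smoothness argument (Syrgkanis and Tardos, 2013) with the monotonicity of greedy matching (Karp, Vazirani and Vazirani, 1990).

Fix a discriminating strategy with expected wait at most $T$. Let $\nu_i$ be the law of the worker it hires for task $i$, and let $c_i$ be its expected payment for that task. Wald's identity gives $\sum_i\nu_i\le T\mathcal D$ as measures. So we can give each worker at most one label, choosing $i$ with probability $\frac1T\frac{d\nu_i}{d\mathcal D}(v)$. For every $p$,
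$$\mathbb E\big[(p-v_i)\mathbf 1\{\text{label }i\}\big]=(p-c_i)/T.$$
Let $B_i$ be the expected total surplus that workers with label $i$ receive in equilibrium. Then $\sum_iB_i\le W_{\rm eq}$.

Let firm $i$ deviate to a constant wage $p>c_i$, and let $\tau$ be the round in which it hires. Before $\tau$, the other firms evolve as if $i$ were absent. Their open set is then contained in the equilibrium open set for the same arrivals and wage sequences. This follows by induction: if a worker's choice from the larger set lies in the smaller set, she makes the same choice there.

Hence, for each worker before round $\tau$, the quantity $p-v_i$ is at most her equilibrium surplus. In round $\tau$ it is at most $p$. Sum over the workers with label $i$, apply Wald's identity at $\min\{\tau,m\}$, and let $m\to\infty$. This gives
$$\mathbb E[\tau]\,(p-c_i)/T\le p+B_i.$$
So every $p>(Cc_i+B_i)/(C-1)$ is feasible. Summing the equilibrium conditions yields
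$$W_{\rm eq}\le\frac{C\sum_ic_i+W_{\rm eq}}{C-1}+M\eta.$$
Rearrange and take the infimum over discriminating strategies. ∎

## 6 Discussion

Once a platform knows the distribution of valuations, a constant factor of patience substitutes for observing individual workers and for adapting to the state of the market. The wage regime is then a property of the distribution, and the wage program computes it.

Several questions remain. Our constants are large, and we do not know the best dependence on $\epsilon$. Theorem 4.4 uses full valuation vectors, and it is open whether task uptake alone suffices under arbitrary correlation. Theorem 5.1 does not address the existence of equilibria, and it constrains each firm's own expected wait, which is weaker than constraining the time to cover all tasks. Hard deadlines and firms with several tasks would need further ideas.

## References

- M. Adler, E. Halperin, R. Karp, V. Vazirani. A stochastic process on the hypercube with applications to peer-to-peer networks. STOC, 2003.
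- Y. Azar, I. Biran. Competition complexity of min-prophet inequalities. arXiv:2611.39782, 2026.
- M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. arXiv:2407.15285, 2024.
- J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, V. Verdugo. The competition complexity of prophet inequalities. arXiv:2402.11084, 2024.
- C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.
- C. Crutchfield, Z. Dzunic, J. Fineman, D. Karger, J. Scott. Improved approximations for multiprocessor scheduling under uncertainty. arXiv:0802.2418, 2008.
- G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. J. Political Economy, 1986.
- N. Dimitrov, C. G. Plaxton. Optimal cover time for a graph-based coupon collector process. ICALP, 2005.
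- V. Dubal. On algorithmic wage discrimination. Columbia Law Review, 2023.
- P. Dütting, M. Feldman, M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.
- R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
- V. Livanos, R. Mehta. Prophet inequalities for cost minimization. arXiv:2209.07988, 2022.
- H. Ma, W. Ma, M. Romero. Sequential offering in on-demand platforms: On the optimality of greedy ranking. arXiv:2609.08001, 2026.
- R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. J. ACM, 2010.
- C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261, 2021.
- A.-A. Stoica, C. Mendler-Dünner, M. Hardt. Stochastic wage suppression on gig platforms and how to organize against it. arXiv:2604.15962, 2026.
- V. Syrgkanis, É. Tardos. Composable and efficient mechanisms. STOC, 2013.
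- A. Torrico, A. Toriello. Dynamic relaxations for online bipartite matching. INFORMS J. Computing, 2022.
- B. Vöcking. How asymmetry helps load balancing. J. ACM, 2003.
- P. Whittle. Restless bandits: Activity allocation in a changing world. J. Applied Probability, 1988.

## A Appendix

### A.1 Clearing rents

*Proof of Lemma 3.2.* Let $\kappa=\sigma/(M(n+1))$. Start with $u=0$ and visit the stages $t=1,\dots,n$ cyclically. At a visit to $t$, let $B=\{v:L_t(v)>K+1\}$. Replace $u_t$ by $u_t+\kappa\mathbf 1_B$ and recompute the wages from (2).

We show that this process maintains
$$K\sum_t\mathbb E\,u_t\le\sum_i b_i(1). \tag{5}$$
The inequality holds initially. For one step, consider the rents $u_t+h\mathbf 1_B$ as $h$ runs from $0$ to $\kappa$.

The function $z\mapsto\mathbb E_\xi(z-\xi)^+$ is continuously differentiable, with derivative $\mathbb P(\xi<z)$. Wages after stage $t$ do not change, and implicit differentiation of (2) gives
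$$\frac{d\,b_i(t)}{dh}=\frac{\mathbb E[y_{i,t}\mathbf 1_B]}{1+\rho_{i,t}},\qquad \frac{d\,b_i(t')}{dh}=\frac1{1+\rho_{i,t'}}\,\frac{d\,b_i(t'+1)}{dh}\quad(t'<t).$$
Hence $\frac d{dh}\sum_ib_i(1)=\mathbb E[L_t\mathbf 1_B]$.

The derivative of each wage lies in $[0,1]$, so every wage and every rent increases by an amount in $[0,h]$. Each $y_{i,t'}(v)$ and each $\rho_{i,t'}$ thus changes by at most $h/\sigma$, and each $1/x_i(t)$ by at most $nh/\sigma$. It follows that $L_t(v)$ changes by at most $M(n+1)h/\sigma\le1$. So $L_t\ge K$ on $B$ throughout the step, which preserves (5).

If $u_t(v)\ge H$, then $L_t(v)=0$. The rents therefore stay below $H+\kappa$ and converge pointwise. The wages increase and are bounded, so they converge too. By dominated convergence, the limits satisfy (2) and (5), and the loads converge pointwise to the loads of the limit. If a limiting load $L_t(v)$ exceeded $K+1$, then $u_t(v)$ would be raised infinitely often, which is impossible. This proves the first claim.

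Since $\xi\le\sigma$, equation (2) shows that $(b-\sigma,u)$ is feasible for (1). Thus
$$\sum_ib_i(1)-M\sigma-\sum_t\mathbb E\,u_t\le\Lambda(n,H).$$
Together with (5), this proves the second claim. ∎

### A.2 Contention

*Proof of Lemma 3.4.* Round $s$ belongs to *phase* $(j,k)$ of task $j$ if $\lfloor a_j(s-1)\rfloor=k$. We consider only nonempty phases. Let $\tau(j,k)$ be the first round of the phase, minus one. Then $a_j(\tau(j,k))\ge k$, and the rounds up to $\tau(j,k)$ lie in at most $k$ earlier phases of $j$.

Put $q_k=e^{-k/4}$, and write $q_{j,s}=q_k$ for $s$ in phase $(j,k)$. By (3),
$$\sum_j\pi_{j,s}(w)\,q_{j,s}\le e^{1/4}/130<0.01.$$
Let $I\subseteq[M]$, and let $E$ be an event of positive probability determined by $P_s\cap I$. Given $w_s$, the claims of the tasks outside $I$ are independent of one another and of $E$. Since $e^{2q}-1\le7q$ on $[0,1]$, we obtain
$$\sum_{j\notin I}q_{j,s}\,\mathbb P(j\in P_s\mid E)\le0.01,\qquad \mathbb E\Big[\exp\Big(2\sum_{j\in P_s\setminus I}q_{j,s}\Big)\,\Big|\,E\Big]\le e^{0.07}. \tag{6}$$

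**States.** A state of the exploration has a set $J$ of tasks, a horizon $\tau_j$ for each $j\in J$, and a set of phases marked as *asked*. Let $J_s=\{j\in J:\tau_j\ge s\}$. Round $s$ is *hit* if $P_s\cap J_s\ne\emptyset$.

The state reveals $P_s$ completely for hit rounds. For every other round it reveals only that $P_s\cap J_s=\emptyset$. Given this information, the rounds that are not hit remain independent.

For $j\notin J$, define the *overlap*
$$o_{j,s}=\begin{cases}r_{j,s}&\text{if $s$ is hit,}\\ \mathbb P(j\in P_s,\ P_s\cap J_s\ne\emptyset)&\text{otherwise.}\end{cases}$$
The last probability is unconditional, with $J_s$ treated as a fixed set. The *exposure* of a phase is
$$X(j,k)=\sum_{s\text{ in phase }(j,k)}\big(4\,o_{j,s}+\mathbf 1\{s\text{ is hit and }j\in P_s\}\big),$$
and the phase is *exposed* if $X(j,k)\ge1$. With $h$ the number of hit rounds, the potential of the state is
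$$\Psi=2^{|J|-1-h}\exp\Big(2\sum q_k\,X(j,k)\Big),$$
where the sum runs over the unasked phases of the tasks outside $J$.

**Adding a task.** To add $j\notin J$ with horizon $\tau$, examine each round $s\le\tau$ that is not yet hit. Reveal whether $j\in P_s$, and if so reveal $P_s$. Let $\Delta_s=r_{j,s}-o_{j,s}$, computed before the addition. We claim that, given the current state,
$$\mathbb E[\Psi_{\rm new}]\le2\,\Psi\,\exp\Big(-\tfrac13\sum_{s\le\tau}\Delta_s\Big). \tag{7}$$

The factor $2$ accounts for the growth of $J$. Dropping the phases of $j$ from the sum can only lower $\Psi$. Rounds after $\tau$ do not change. Rounds already hit do not change either, and they have $\Delta_s=0$.

For any other round, $\Delta_s$ is the probability of the event $E_s=\{j\in P_s,\ P_s\cap J_s=\emptyset\}$. The round becomes hit with conditional probability $p_s\ge\Delta_s$. We bound its effect on $\Psi$ using (6) with $I=J\cup\{j\}$.

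- If the round does not become hit, each $o_{j',s}$ with $j'\notin I$ grows by $\mathbb P(j'\in P_s,\ E_s)$. This multiplies $\Psi$ by at most $e^{0.08\Delta_s}$.
- If it becomes hit, then $h$ grows by one. Each $o_{j',s}$ grows by at most $r_{j',s}$, which contributes a factor of at most $e^{0.08}$. The new indicator terms contribute a factor with conditional mean at most $e^{0.07}$. So $\Psi$ is multiplied by at most $\frac12e^{0.15}<0.585$ in conditional expectation.

The expected multiplier of the round is therefore at most
$$(1-p_s)e^{0.08\Delta_s}+0.585\,p_s\le e^{0.08\Delta_s}(1-0.415\,p_s)\le e^{-\Delta_s/3}.$$
Independence of the rounds gives (7).

**The exploration tree.** The empty state has $\Psi=1/2$. The root is obtained from it by adding $i$ with horizon $N$. By (7), $\mathbb E[\Psi_{\rm root}]\le e^{-a_i(N)/3}$.

At a given state, look for a task $j\notin J$ whose earliest exposed phase $(j,k)$ exists and is unasked. If there is none, the state is a leaf. Otherwise take the smallest such $j$, mark $(j,k)$ as asked, and create two children. In the *no* child nothing else changes. In the *yes* child we add $j$ with horizon $\tau(j,k)$. Every step marks a new phase, so the tree has bounded depth.

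Marking the phase multiplies $\Psi$ by at most $e^{-2q_k}$. The earlier phases of $j$ are not exposed, so each has total overlap below $1/4$. In the yes child we therefore have $\sum_{s\le\tau(j,k)}\Delta_s\ge k-k/4$, and (7) gives a further expected factor of at most $2e^{-k/4}=2q_k$.

The expected total potential of the two children is thus at most $e^{-2q_k}(1+2q_k)\Psi\le\Psi$. By induction on the depth,
$$\mathbb E\sum_{\text{leaves}}\Psi\le e^{-a_i(N)/3}. \tag{8}$$

**Survival forces a leaf with $\Psi\ge1$.** Suppose that some consistent sequence has $i\in S_N$. Walk down from the root, taking the yes child at $(j,k)$ exactly when $j\in S_{\tau(j,k)}$. At the leaf reached, every $j\in J$ lies in $S_{\tau_j}$.

Let $s$ be a hit round at this leaf. Some task of $J_s\subseteq S_{s-1}$ claims it. By consistency there is a task $c(s)\in P_s\cap(S_{s-1}\setminus S_s)$.

We show that $c=c(s)$ lies in $J$. If it does not, the phase of $c$ containing $s$ is exposed. Since we are at a leaf, the earliest exposed phase $(c,k)$ has been asked. As $c\notin J$, the walk took the no child there, so $c\notin S_{\tau(c,k)}$. But $\tau(c,k)\le s-1$ and $c\in S_{s-1}$, a contradiction.

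Each task closes only once, so the tasks $c(s)$ are distinct. None of them is $i$. Hence $h\le|J|-1$, and $\Psi\ge1$ at this leaf. Markov's inequality and (8) complete the proof. ∎

### A.3 Computing the schedule

*Proof of Theorem 4.4.* Let $K=8+\lceil9/\epsilon\rceil$, $n=4K^2T$ and $N=1200K^2n$. Let $\widehat{\mathcal D}$ be the empirical distribution of $m$ samples, and let $\widehat\Lambda$ be the value of its wage program.

**The algorithm.** Consider the candidates $W'=w_0(1+1/K)^j$ for $j=0,1,\dots$, up to the first one that is at least $M$. For each, put $H=KW'$ and $\sigma=H/(K^2M)$, and run the process of Appendix A.1 on the support of $\widehat{\mathcal D}$. Output the schedule of the smallest candidate that passes the test
$$\frac K{K-1}\sum_ib_i(1)\le\frac H{K-6}. \tag{9}$$

Each of the at most $nm$ rents is raised at most $H/\kappa+1=K^2M^2(n+1)+1$ times. Each recomputation solves $Mn$ piecewise quadratic equations in one variable. The operation count is therefore as claimed.

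**A good candidate passes.** Since $\mathrm{OPT}(T)\le M$, some candidate satisfies $\mathrm{OPT}(T)\le W'\le(1+1/K)W$. Fix this candidate, and fix a discriminating strategy for $\mathcal D$ with expected wait at most $T$ and expected cost at most $(1+\frac1{2K})W'$.

Let $f(v^1,\dots,v^n)\in[0,1]$ be the expectation of $1-e^{-Y/H}$ from (4), given the first $n$ workers. Its mean under $\mathcal D^n$ is at most $1/K+3/(2K^2)$.

Its mean under $\widehat{\mathcal D}^n$ is a function of the samples. The expectation of this function is within $n^2/m$ of the true mean, because $n$ random sample indices are distinct with probability at least $1-n^2/m$. Changing one sample changes the function by at most $n/m$.

By McDiarmid's inequality, $m=O(n^2K^4\log(2/\delta))$ samples make the empirical mean at most $1/K+2/K^2$ with probability at least $1-\delta/2$. Inequality (4), applied to $\widehat{\mathcal D}$, then gives
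$$\frac{\widehat\Lambda(n,H)}H\le\frac{K+2}{K^2-K-2}\le\frac1{K-3}.$$
By Lemma 3.2, the left side of (9) is at most $\frac K{K-2}\cdot\frac H{K-4}\le\frac H{K-6}$. So the candidate passes.

**Every passing candidate works on $\mathcal D$.** Fix a task $i$. For any menu of posted wages, the workers who choose $i$ form a lower orthant in the $M$ coordinates $v_i$ and $v_i-v_j$, $j\ne i$. These sets have VC dimension at most $M$.

Let $\alpha=1/(K^2NM^2)$. By the Vapnik–Chervonenkis theorem, $m=O((M+\log(2M/\delta))/\alpha^2)$ samples ensure the following with probability at least $1-\delta/2$. For every menu and every task, the choice probabilities under $\mathcal D$ and $\widehat{\mathcal D}$ differ by at most $\alpha$. We take $m$ large enough for both sample bounds.

On this event, the laws of the menus and choices in one period differ by at most $NM\alpha$ in total variation. This holds for every schedule and every initial open set. Since $0\le Z\le MH$, Lemma 3.6 and (9) give, under $\mathcal D$,
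$$\mathbb E Z\le\frac H{K-6}+\frac H{K^2}\le\frac H{K-7}.$$

As in Theorem 4.2, each period leaves some task open with probability at most $1/(K-7)\le\epsilon/6$. The output candidate satisfies $W'\le(1+1/K)W$, so its expected cost is at most
$$\frac H{K-8}\le\frac{K+1}{K-8}\,W\le(1+\epsilon)W.$$
∎
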